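# Convexity and strong convexity from a single distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single value of the modulus of convexity $\delta_\Omega$ forces a closed convex set $\Omega$ in a Hilbert space to be nearly strongly convex. If $\delta_\Omega(\varepsilon)/\varepsilon^2\ge 1/(8r)$ for one $\varepsilon\le 2r$, then $\Omega$ is within Hausdorff distance $C\varepsilon^2/r$ of an $r$-convex set. The constant $C$ is absolute, and the order of the error is optimal. The proof rests on a local-to-global principle, valid in every normed space, for functions that are midpoint convex at one distance. We also show that a closed connected set which contains its chords of one length contains all its longer chords, and that the same holds for lenses in Hilbert space.

## 1. Introduction

By a theorem of Tietze and Nakajima [13, 10], the convexity of a closed connected set can be tested on pairs of points that are close to each other. Mayer [9] proved the same for strong convexity. The present paper is concerned with what can be concluded if only pairs at one fixed distance are tested.

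Throughout, $E$ is a real normed space, and $X$ is a real Hilbert space with $\dim X\ge2$. We write $\bar B(c,r)$ for the closed ball with center $c$ and radius $r$, and $[x,y]$ for the segment from $x$ to $y$.

**Definition.** For $r>0$, the *lens* $L_r(x,y)$ is the intersection of all closed balls of radius $r$ in $X$ that contain $x$ and $y$. If $\|x-y\|>2r$, we put $L_r(x,y)=X$. A set $\Omega\subseteq X$ is *$r$-convex* if $L_r(x,y)\subseteq\Omega$ for all $x,y\in\Omega$. Its *modulus of convexity* [12] is
$$
\delta_\Omega(\varepsilon)=\sup\{\delta\ge0 \mid \bar B((x+y)/2,\delta)\subseteq\Omega \text{ whenever } x,y\in\Omega,\ \|x-y\|=\varepsilon\}.
$$

Balashov and Repovš [2] characterized $r$-convexity in terms of the limit of $\delta_\Omega(\varepsilon)/\varepsilon^2$ as $\varepsilon\to0$, assuming that this limit exists. Weber and Reißig [14] proved its existence for closed convex sets. They did so by showing that a sequence of distances suffices. The following is contained in [14, Theorems 2.1, 2.2 and Propositions 2.3, 2.4].

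**Theorem 1.1.** *Let $\Omega\subseteq X$ be closed and connected, let $r>0$, and let $(\varepsilon_i)$ be a sequence of positive numbers tending to $0$.*

1. *If $\Omega$ is convex and $\delta_\Omega(\varepsilon_i)/\varepsilon_i^2\ge1/(8r)$ for all $i$, then $\Omega$ is $r$-convex.*
2. *If $\Omega$ contains the segment, respectively the lens $L_r$, of any two of its points whose distance is one of the $\varepsilon_i$, then $\Omega$ is convex, respectively $r$-convex.*

These criteria involve infinitely many conditions, at arbitrarily small scales. We replace the sequence by a single distance. Features of $\Omega$ below that scale can then go undetected, and we determine the order of the resulting error. The estimates do not depend on the dimension, and Theorem 1.1 is their limiting case.

Independence of the dimension is the main difficulty. A function on a convex subset of $\mathbb R^n$ that satisfies the two-point convexity inequality up to an additive error is close to a convex function, by the theorem of Hyers and Ulam [7]. However, the best constant grows like $\log n$, and the theorem fails in infinite dimension [3, 4]. We prove that the loss disappears if the midpoint inequality holds exactly at one distance and the function is nearly convex on small sets.

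Inequalities imposed on all sufficiently distant pairs of points have been studied under the names of global or rough convexity [6, 11] and of $\varepsilon$-uniform convexity [5]. A bound on the diameter in terms of one value of the modulus is given in [1]. Our convexity inequalities are imposed on pairs at distance exactly $\varepsilon$.

## 2. The main results

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le2r$, and let $\Omega\subsetneq X$ be non-empty, closed and convex with*
$$
\delta_\Omega(\varepsilon)/\varepsilon^2\ge 1/(8r).
$$
*Put $\eta=C\varepsilon^2/r$. Then there is a closed $(r+\eta)$-convex set $K$ such that*
$$
\Omega\subseteq K\subseteq\Omega+\bar B(0,\eta).
$$
*Moreover, $\Omega$ is within Hausdorff distance $\eta$ of an $r$-convex set.*

The order $\varepsilon^2/r$ cannot be improved, even if $2r$-convex approximations are admitted; see the end of Section 5. We make no attempt to optimize $C$.

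If whole segments or lenses are tested, connectedness is enough, and the conclusion is exact.

**Theorem 2.2.** *Let $\varepsilon>0$.*

1. *Let $\Omega\subseteq E$ be closed and connected. If $[x,y]\subseteq\Omega$ for all $x,y\in\Omega$ with $\|x-y\|=\varepsilon$, then this holds for all $x,y\in\Omega$ with $\|x-y\|\ge\varepsilon$.*
2. *Let $\Omega\subseteq X$ be closed and connected, and let $\varepsilon\le2r$. If $L_r(x,y)\subseteq\Omega$ for all $x,y\in\Omega$ with $\|x-y\|=\varepsilon$, then this holds for all $x,y\in\Omega$ with $\|x-y\|\ge\varepsilon$.*

Shorter chords cannot be recovered, however large $\Omega$ is. For example, the set
$$
\{(s,t)\in\mathbb R^2\mid s,t\ge0,\ \max(s+2t,\,2s+t)\ge6\}
$$
is not convex. It is the union of two convex sets that agree outside $[0,6]^2$, so it contains all its chords of length at least $9$.

**Corollary 2.3.**

1. *Under the hypotheses of Theorem 2.2(1), every point of the closed convex hull of $\Omega$ has distance at most $\varepsilon$ from $\Omega$. If $E$ is a Hilbert space, the distance is at most $\varepsilon/\sqrt2$.*
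2. *Under the hypotheses of Theorem 2.2(2), let $\emptyset\ne\Omega\ne X$ and $\varepsilon\le r/2$. Then $\Omega$ is contained in an $(r+16C\varepsilon^2/r)$-convex set whose points have distance at most $\varepsilon/\sqrt2+16C\varepsilon^2/r$ from $\Omega$.*

The factor $1/\sqrt2$ is optimal in $\ell_2$. Indeed, the non-negative vectors of a given norm less than $\varepsilon/\sqrt2$ form a closed connected set of diameter less than $\varepsilon$, and its closed convex hull contains $0$.

The principle behind Theorem 2.1 concerns functions and requires no inner product.

**Definition.** Let $D\subseteq E$ be convex, $g\colon D\to\mathbb R$, and $t\in(0,\infty]$. The *Jensen defect* $J_g(t)$ is the supremum of
$$
g\Big(\sum p_ix_i\Big)-\sum p_i\,g(x_i)
$$
over all finite convex combinations of points $x_i\in D$ with mutual distances at most $t$.

**Theorem 2.4.** *Let $D\subseteq E$ be convex, let $\varepsilon>0$, and let $g\colon D\to\mathbb R$ satisfy*
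$$
g\Big(\frac{x+y}2\Big)\le\frac{g(x)+g(y)}2\qquad\text{whenever } x,y\in D,\ \|x-y\|=\varepsilon. \tag{1}
$$
*Then $J_g(\infty)\le12\,J_g(30\varepsilon)$.*

**Corollary 2.5.**

1. *Suppose in addition that $|g(x)-g(y)|\le\omega$ whenever $\|x-y\|\le\varepsilon$. Then there is a convex function $\hat g$ on $D$ with $0\le g-\hat g\le360\,\omega$.*
2. *Let $D\subseteq X$ be convex and $\mu>0$. Let $f\colon D\to\mathbb R$ be convex, with $f(\frac{x+y}2)\le\frac{f(x)+f(y)}2-\frac{\mu\varepsilon^2}8$ whenever $\|x-y\|=\varepsilon$. Then there is a function $\hat f$ on $D$ such that $\hat f-\frac\mu2\|\cdot\|^2$ is convex and $0\le f-\hat f\le2700\,\mu\varepsilon^2$.*

We do not know whether convexity in Theorem 2.1 can be weakened to connectedness if an error of order $\varepsilon$ is allowed.

## 3. Preliminaries

For $0<\ell\le2r$ put $\delta_r(\ell)=r-\sqrt{r^2-\ell^2/4}$. This quantity decreases strictly in $r$, and $\delta_r(\ell)\ge\ell^2/(8r)$. By the parallelogram law,
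$$
\bar B\big((x+y)/2,\delta_r(\ell)\big)\subseteq L_r(x,y)\qquad\text{if }\|x-y\|=\ell. \tag{2}
$$
This lens is the union of $[x,y]$ and all circular arcs from $x$ to $y$ that have radius at least $r$ and are not longer than a semicircle. Intersections of closed balls of radius at most $r$ are $r$-convex.

We use two identities in Hilbert space. If $b=\sum p_ix_i$ is a convex combination of points with mutual distances at most $t$, then
$$
\sum p_i\|x_i\|^2-\|b\|^2=\sum p_i\|x_i-b\|^2=\tfrac12\sum_{i,j}p_ip_j\|x_i-x_j\|^2\le t^2/2. \tag{3}
$$
If $z=(1-\lambda)x+\lambda y$ with $\lambda\in[0,1]$, then
$$
(1-\lambda)\|x\|^2+\lambda\|y\|^2-\|z\|^2=\|x-z\|\,\|y-z\|. \tag{4}
$$

We also need the Poincaré–Miranda theorem [8]. Let two continuous functions on a compact rectangle be given. If the first is non-positive on the left side and non-negative on the right side, and the second is non-positive on the bottom and non-negative on the top, then they have a common zero.

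The first lemma is a discrete maximum principle of a standard kind.

**Lemma 3.1.** *Let $T\subseteq\mathbb R^k$ be bounded, let $\psi\colon T\to\mathbb R$ be bounded above, and let $c\in\mathbb R$, $\tau>0$. Suppose that every $t\in T$ with $\psi(t)>c$ is a convex combination $(1-\lambda)t'+\lambda t''$ of points of $T$, both at Euclidean distance at least $\tau$ from $t$, such that $\psi(t)\le(1-\lambda)\psi(t')+\lambda\psi(t'')$. Then $\psi\le c$.*

*Proof.* For $\eta>0$ put $\psi_\eta(t)=\psi(t)+\eta|t|^2$. By (4), $\psi_\eta(t)\le\sup\psi_\eta-\eta\tau^2$ whenever $\psi(t)>c$. Hence $\sup\psi_\eta\le c+\eta\sup_T|t|^2$. Let $\eta\to0$. ∎

**Lemma 3.2.** *Let $t>0$, and let $A\subseteq E$ contain the midpoint of any two of its points whose distance exceeds $t$. Then every convex combination of points of $A$ with rational coefficients is the arithmetic mean of a finite family in $A$ with mutual distances at most $t$.*

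*Proof.* Write the point as the mean of a finite family in $A$, and equip the span of the family with an auxiliary Euclidean norm. If two members have distance greater than $t$, replace both by their midpoint. This preserves the mean and lowers the sum of the squared Euclidean norms by at least a fixed positive amount. So the process terminates. ∎

The diameter bound in the next lemma is a variant of the one in [1].

**Lemma 3.3.** *Let $0<\varepsilon\le2r$, and let $\Omega\subsetneq X$ be closed with $\delta_\Omega(\varepsilon)\ge\delta:=\delta_r(\varepsilon)$. Then $\Omega$ contains no ball of radius greater than $r$. If $\Omega$ is also convex, then $\operatorname{diam}\Omega\le(1+r/\delta)\varepsilon$.*

*Proof.* Suppose $\bar B(c,\rho)\subseteq\Omega$ with $\rho>r$. Every point at distance $\rho-\delta_\rho(\varepsilon)$ from $c$ is the midpoint of a chord of length $\varepsilon$ of this ball. So $\rho$ can be increased by $\delta-\delta_\rho(\varepsilon)>0$. These increments grow with $\rho$, and hence $\Omega=X$, a contradiction.

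Next, suppose that $\Omega$ contains $\bar B(x,t)$ and $\bar B(y,t)$, where $t\ge0$ and $\|x-y\|=\varepsilon$. Translating the pair shows that $\Omega$ contains $\bar B((x+y)/2,t+\delta)$. By induction, if $\Omega$ contains a segment of length $k\varepsilon$, it contains the ball of radius $k\delta$ about its midpoint. Thus $k\delta\le r$. ∎

## 4. Jensen's inequality at a single distance

We prove Theorem 2.4 in a form in which the step length may depend on the point and on the direction. This allows us to apply it to steps of a fixed angle on a sphere.

Let $D\subseteq E$ be convex and $\varepsilon>0$. For each $z\in D$, let $n_z\colon E\to\mathbb R$ be continuous and positively homogeneous, with
$$
\|h\|\le\varepsilon\,n_z(h)\le2\|h\|\qquad\text{for all }h\in E. \tag{5}
$$

**Definition.** A triple $(x,z,y)$ of points of $D$ is *admissible* if $z=(1-\lambda)x+\lambda y$ for some $\lambda\in(0,1)$ and $n_z(x-z)=n_z(y-z)=1$. A function $g$ is *convex on* this triple if $g(z)\le(1-\lambda)g(x)+\lambda g(y)$.

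By (5), the outer points of an admissible triple have distance between $\varepsilon/2$ and $\varepsilon$ from the middle one. If $z$ lies on a segment in $D$ at distance at least $\varepsilon$ from both ends, then this segment contains an admissible triple with middle point $z$.

**Proposition 4.1.** *If $g\colon D\to\mathbb R$ is convex on all admissible triples, then $J_g(\infty)\le12\,J_g(30\varepsilon)$.*

Repeated use of an approximate midpoint inequality would accumulate errors. To avoid this, we split the mass at a point into three equal parts. Two parts are moved toward the ends of their segments, and the third is used to make the step admissible.

*Proof.* We may assume that $a:=J_g(30\varepsilon)$ is finite. Fix finitely many points $x_i\in D$ and a point $b$ of their convex hull. The minimum of $\sum p_ig(x_i)$ over all representations $b=\sum p_ix_i$ as a convex combination is attained at one supported on affinely independent points. Subtracting an affine function changes neither the hypothesis nor the Jensen defect. So we may assume that $D$ is a simplex and that $g$ vanishes at its vertices. We have to show that
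$$
M:=\sup_Dg\le12a.
$$
Subdividing $D$ into finitely many simplices of diameter at most $30\varepsilon$ shows that $M<\infty$.

**Claim 1.** $g((1-\lambda)x+\lambda y)\le(1-\lambda)g(x)+\lambda g(y)+2a$ for all $x,y\in D$ and $\lambda\in[0,1]$.

We may assume $\|x-y\|>2\varepsilon$. On $[x,y]$, let $\psi$ be $g$ minus its affine interpolant at $x$ and $y$, and put $m=\sup\psi$. A point within distance $\varepsilon$ of an end is the midpoint of that end and another point of the segment. So $\psi\le m/2+a$ there. Every other point is the middle point of an admissible triple in the segment. Lemma 3.1 gives $m\le m/2+a$, which proves the claim.

Let $Z_0$ be the set of vertices of $D$, and put
$$
Z_{k+1}=Z_k\cup\{(x+y)/2\mid x,y\in Z_k,\ \|x-y\|>30\varepsilon\},\qquad Z=\bigcup_kZ_k.
$$
The *rank* of $z\in Z$ is the least $k$ with $z\in Z_k$. If the rank is positive, fix points $z^0,z^1\in Z$ of smaller rank with $z=(z^0+z^1)/2$ and $\|z^1-z^0\|>30\varepsilon$, and put $I(z)=[z^0,z^1]$. For a vertex $z$, put $I(z)=\{z\}$. Finally, let
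$$
c=\tfrac23M+2a.
$$

**Claim 2.** For all $z_1,z_2,z_3\in Z$, we have $g\le c$ on $\frac13\big(z_1+I(z_2)+I(z_3)\big)$.

We use induction on the sum of the three ranks. If some $z_i$ is a vertex, every point in question has the form $\frac13z_i+\frac23y$ with $y\in D$, and Claim 1 applies. Otherwise define
$$
\Pi(t)=\frac13\sum_{i=1}^3\big((1-t_i)z_i^0+t_iz_i^1\big),\quad t\in[0,1]^3,
\qquad w_i=\frac{z_i^1-z_i^0}3,
$$
so that $\|w_i\|>10\varepsilon$. The map $\Pi$ takes the face $t_2=0$ onto $\frac13(z_2^0+I(z_1)+I(z_3))$, and similarly for the other faces. By the induction hypothesis,
$$
g\circ\Pi\le c\quad\text{on the boundary of }[0,1]^3. \tag{6}
$$
We must prove $g\circ\Pi\le c$ on the square $T=\{\frac12\}\times[0,1]^2$.

Let $t\in T$ and $z=\Pi(t)$ with $g(z)>c$. We shall find $t',t''\in T$ such that $t\in[t',t'']$ and $(\Pi(t'),z,\Pi(t''))$ is admissible. Since $\Pi$ is Lipschitz, the distances of $t'$ and $t''$ from $t$ are then bounded below independently of $t$, and Lemma 3.1 yields the claim.

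Interchanging $z_i^0$ and $z_i^1$ if necessary, we may assume $t_2,t_3\le\frac12$. If $t_i\|w_i\|\ge\varepsilon$ for $i=2$ or $i=3$, then $t'$ and $t''$ can be found by varying the $i$-th coordinate. So assume $t_i\|w_i\|<\varepsilon$ for $i=2,3$. In particular, $t_2,t_3<\frac1{10}$.

For $(\lambda,s)\in[\frac13,\frac23]\times[0,\frac34]$, put
$$
H=\Big(s,\ \frac{t_2}\lambda,\ -\frac{t_3}{1-\lambda}\Big),\qquad h=\sum_{i=1}^3H_iw_i .
$$
The two points
$$
t-\lambda H=\Big(\tfrac12-\lambda s,\ 0,\ \frac{t_3}{1-\lambda}\Big),\qquad
t+(1-\lambda)H=\Big(\tfrac12+(1-\lambda)s,\ \frac{t_2}\lambda,\ 0\Big)
$$
lie on the boundary of the cube. Their images under $\Pi$ are $z-\lambda h$ and $z+(1-\lambda)h$. Consider the continuous functions
$$
P(\lambda,s)=\lambda\,n_z(-h),\qquad Q(\lambda,s)=(1-\lambda)\,n_z(h).
$$
They cannot both equal $1$ at any point. Otherwise the two images would form an admissible triple with $z$, and (6) would give $g(z)\le c$.

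By (5), $n_z(h)$ and $n_z(-h)$ differ by a factor of at most $2$. Hence $P\le Q$ for $\lambda=\frac13$, and $P\ge Q$ for $\lambda=\frac23$. For $s=\frac34$ we have
$$
\|h\|\ge\tfrac34\cdot10\varepsilon-\Big(\frac1\lambda+\frac1{1-\lambda}\Big)\varepsilon\ge3\varepsilon,
$$
and so $\min(P,Q)\ge1$. If we had $\min(P,Q)<1$ on the whole side $s=0$, the Poincaré–Miranda theorem would give a common zero of $P-Q$ and $\min(P,Q)-1$, which we have excluded.

Therefore $P,Q\ge1$ at some point $(\lambda,0)$. For these parameters, the points
$$
t'=t-\lambda H/P,\qquad t''=t+(1-\lambda)H/Q
$$
lie in $T$ and have the required property. This proves Claim 2.

**Claim 3.** $M\le12a$.

Claim 2 with $z_1=z_2=z_3$ shows that $g\le c$ on $Z$. By Lemma 3.2, every point of $D$ with rational barycentric coordinates is a mean of points of $Z$ with mutual distances at most $30\varepsilon$. So $g\le c+a$ at such points. They include the vertices of all iterated barycentric subdivisions of $D$, and therefore $g\le c+2a$ on $D$. Thus $M\le\frac23M+4a$. ∎

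## 5. Proof of the main results

*Proof of Theorem 2.4.* Apply Proposition 4.1 with $n_z(h)=2\|h\|/\varepsilon$. ∎

*Proof of Corollary 2.5.* Let $\hat g(z)$ be the infimum of $\sum p_ig(x_i)$ over all representations $z=\sum p_ix_i$ as a convex combination in $D$. If $J_g(\infty)$ is finite, then $\hat g$ is real-valued and convex, and $0\le g-\hat g\le J_g(\infty)$.

In part 1 we have $J_g(30\varepsilon)\le30\omega$. In part 2, the function $g=f-\frac\mu2\|\cdot\|^2$ satisfies (1), and $J_g(30\varepsilon)\le225\mu\varepsilon^2$ by (3). Apply Theorem 2.4, and in part 2 put $\hat f=\hat g+\frac\mu2\|\cdot\|^2$. ∎

We turn to segments and lenses.

**Lemma 5.1.** *Let $\Omega\subseteq E$ be closed and contain all its chords of length $\varepsilon$. If $[x,z]\cup[z,y]\subseteq\Omega$ and $\|x-y\|>\varepsilon$, then $[x,y]\subseteq\Omega$.*

*Proof.* We may assume that the three points are not collinear. Choose affine coordinates in their plane with $x=(0,0)$, $y=(1,0)$ and $z=(\frac12,\frac12)$. Consider the concave $1$-Lipschitz functions on $[0,1]$ that vanish at both ends and whose graphs lie in $\Omega$. They form a non-empty compact family, so one of them, $f$, has minimal integral.

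Suppose $f\ne0$, and let $s\in(0,1)$ be its smallest maximizer. Then $f$ is not affine on any neighborhood of $s$. As $\lambda$ runs from $0$ to $1$, the distance between the points of the graph over $(1-\lambda)s$ and $s+\lambda(1-s)$ varies continuously from $0$ to $\|x-y\|$. So it equals $\varepsilon$ for some $\lambda>0$. Replacing this part of the graph by its chord gives a member of the family with smaller integral, a contradiction. ∎

*Proof of Theorem 2.2.* For part 1, fix $y\in\Omega$ and put
$$
V=\{x\in\Omega\mid \|x-y\|\le\varepsilon\ \text{ or }\ [x,y]\subseteq\Omega\}.
$$
This set is closed and contains $y$. It suffices to show that it is open in $\Omega$. Points $x\in\Omega$ with $\|x-y\|<\varepsilon$ are clearly interior to $V$. If $x\in V$ and $\|x-y\|\ge\varepsilon$, then $[x,y]\subseteq\Omega$. Let $x'\in\Omega$ with $\|x'-x\|<\varepsilon<\|x'-y\|$. Some $z\in[x,y]$ has distance $\varepsilon$ from $x'$, so $[x',z]\cup[z,y]\subseteq\Omega$. By Lemma 5.1, $x'\in V$.

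For part 2, we deform the chord through circular arcs, as in the proof of [14, Theorem 1.2]. Let $x,y\in\Omega$ with $\ell=\|x-y\|>\varepsilon$, and fix a half-plane bounded by the line through them. Put $\theta^*=\arcsin\min(1,\ell/(2r))$. For $\theta\in[0,\theta^*]$, let $A_\theta$ be the circular arc from $x$ to $y$ in this half-plane that meets the chord at the angle $\theta$, with $A_0=[x,y]$.

The set of all $\theta$ with $A_\theta\subseteq\Omega$ is closed, and it contains $0$ by part 1. Let $\theta<\theta^*$ belong to it. Then $A_\theta$ has curvature less than $1/r$. Each of its points other than $x$ and $y$ lies strictly inside a subarc whose ends have distance $\varepsilon$. It is therefore an interior point of a lens contained in $\Omega$. The lenses of the first and the last such subarc contain small sectors at $x$ and $y$ about the tangents of $A_\theta$. By compactness, $A_{\theta'}\subseteq\Omega$ for all $\theta'$ near $\theta$. Hence all the arcs lie in $\Omega$.

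If $\ell\le2r$, this proves $L_r(x,y)\subseteq\Omega$. If $\ell>2r$, it proves that $\Omega$ contains a ball of radius $\ell/2$. Then $\Omega=X$ by (2) and Lemma 3.3. ∎

In the next two lemmas we assume the following.

**(H)** $\Omega\subseteq X$ is non-empty, closed and convex, $0<\varepsilon\le\frac1{10}$, and $\delta_\Omega(\varepsilon)\ge\delta:=\delta_1(\varepsilon)$.

Under (H), $\bar B(p,\delta)\subseteq\Omega$ for every point $p$ of a chord of $\Omega$ that has distance at least $\varepsilon/2$ from both ends. We abbreviate
$$
\sigma=3600\,\varepsilon^2,\qquad\kappa=1/6400 .
$$

**Lemma 5.2.** *Assume (H). Let $x_1,\dots,x_n\in\Omega$ be unit vectors with mutual distances at most $\frac1{10}$, and let the unit vector $u$ be a non-negative linear combination of them. Then $su\in\Omega$ for some $s\ge1-\sigma$.*

*Proof.* We have $\langle x_i,x_j\rangle\ge0.995$, and the coefficients of $u$ have sum at least $1$. Hence $\langle x_i,u\rangle\ge0.995$. Let $D$ be the convex hull of the points $x_i/\langle x_i,u\rangle$. Then $u\in D\subseteq u+u^\perp$. For non-zero $z$ in the cone generated by $D$, put
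$$
N(z)=\min\{t\ge\|z\|\mid z/t\in\Omega\}.
$$
If $z=\sum\mu_ix_i$ with $\mu_i\ge0$, then $t=\sum\mu_i$ belongs to this set. So $N$ is well defined, and
$$
1\le\|z\|\le N(z)\le1.01\qquad\text{for }z\in D.
$$
The function $N$ is positively homogeneous, and it is subadditive because $\Omega$ is convex.

Put $g=N-\|\cdot\|$ on $D$ and $M=\sup_Dg\le0.01$. Then $g$ vanishes at the points $x_i/\langle x_i,u\rangle$, and $1\le N(e)\le1+M$ for every unit vector $e$ of the cone. Since $u/N(u)\in\Omega$, it suffices to prove $M\le\sigma$.

Define acute angles $\alpha\le\beta$ by $\sin\alpha=\varepsilon/2$ and $\sin\beta=(1+M)\varepsilon/2$. Note that $\delta=1-\cos\alpha$. For $z\in D$, let $n_z$ be the Minkowski functional on $u^\perp$ of the closed convex set
$$
W_z=\{h\in u^\perp\mid\angle(z+h,z)\le\beta\}.
$$
This set contains all $h\in u^\perp$ with $\|h\|\le\varepsilon/2$, since $\varepsilon/2\le\|z\|\sin\beta$. Conversely, let $h\in W_z$. Computing the area of the triangle $0,z,z+h$ in two ways gives $\|h\|\le\|z\|\,\|z+h\|\sin\beta$, which implies $\|h\|\le\varepsilon$. So (5) holds with $E=u^\perp$, where we identify $D$ with $D-u$.

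Let $(x,z,y)$ be admissible, with $z=(1-\lambda)x+\lambda y$. Let $e_-,e_0,e_+$ be the unit vectors in the directions of $x,z,y$. Then $e_-+e_+=2\cos\beta\;e_0$. Put $q_\pm=N(e_\pm)$ and $q=(q_-+q_+)/2$.

The points $e_\pm/q_\pm$ lie in $\Omega$, and their chord contains $p=(\cos\beta/q)\,e_0$. Their distances from the line $\mathbb Re_0$ are $\sin\beta/q_\pm\ge\varepsilon/2$. Hence $\bar B(p,\delta)\subseteq\Omega$. As $q\ge1$, it follows that
$$
\frac{1-\gamma}q\,e_0\in\Omega,\qquad\text{where }\gamma=1-\cos\beta-\delta=\cos\alpha-\cos\beta .
$$
We have $0\le\gamma\le\sin^2\beta-\sin^2\alpha\le M\varepsilon^2$. Therefore $N(e_0)\le q/(1-\gamma)\le q+2M\varepsilon^2$, and
$$
g(z)\le\|z\|(q-1)+3M\varepsilon^2 .
$$
On the other hand, $(1-\lambda)\|x\|=\lambda\|y\|=\|z\|/(2\cos\beta)$, so that
$$
(1-\lambda)g(x)+\lambda g(y)=\frac{\|z\|(q-1)}{\cos\beta}\ge\|z\|(q-1).
$$
Since $\|x-z\|\,\|y-z\|\ge\varepsilon^2/4$, identity (4) shows that
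$$
\tilde g=g+12M\,\|\cdot-u\|^2
$$
is convex on all admissible triples.

The function $\tilde g+\|\cdot\|$ is convex on $D$. If $b=\sum p_iz_i$ is a convex combination in $D$ with mutual distances at most $30\varepsilon$, then (3) and $\|b\|\ge1$ give
$$
\sum p_i\|z_i\|\le\sqrt{\|b\|^2+450\varepsilon^2}\le\|b\|+225\varepsilon^2 .
$$
Thus $J_{\tilde g}(30\varepsilon)\le225\varepsilon^2$, and Proposition 4.1 yields $J_{\tilde g}(\infty)\le2700\varepsilon^2$.

Finally, $\|z-u\|^2=\|z\|^2-1\le1/48$ on $D$, so $\tilde g\le M/4$ at the points $x_i/\langle x_i,u\rangle$. Consequently $M\le M/4+2700\varepsilon^2$, that is, $M\le\sigma$. ∎

**Lemma 5.3.** *Assume (H). Let $u$ be a unit vector with $h(u):=\sup_{x\in\Omega}\langle u,x\rangle<\infty$, and put*
$$
\Omega_u=\{x\in\Omega\mid\langle u,x\rangle\ge h(u)-\kappa\}.
$$
*Then there is $c_u\in X$ such that $\Omega_u\subseteq\bar B(c_u,1)$ and $h(u)\le\langle u,c_u\rangle+1\le h(u)+\sigma$.*

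*Proof.* We first show that $\operatorname{diam}\Omega_u\le\frac1{10}$. Suppose that $x,y\in\Omega_u$ have distance $\ell>\frac1{10}$. Since $|\langle u,x-y\rangle|\le\kappa$, there is a unit vector $v\perp x-y$ with $\langle u,v\rangle\ge\frac12$.

Let $k=\lfloor\ell/\varepsilon\rfloor\ge\ell/(2\varepsilon)$. Let $p_{-k},\dots,p_k$ be consecutive points of $[x,y]$ with spacing $\varepsilon/2$ and $p_0=(x+y)/2$. Put $f_j=\max\{t\ge0\mid p_j+tv\in\Omega\}$, which is finite because $h(u)$ is. The points $p_{j\pm1}+f_{j\pm1}v$ have distance at least $\varepsilon$, so
$$
f_j\ge(f_{j-1}+f_{j+1})/2+\delta\qquad\text{for }|j|<k.
$$
Hence the sequence $f_j+\delta j^2$ is concave, and $f_0\ge k^2\delta\ge\ell^2/32$. As $p_0\in\Omega_u$, we obtain $\kappa\ge f_0/2\ge\ell^2/64>\kappa$, a contradiction.

Now let $F\subseteq\Omega_u$ be finite and non-empty, and let $c$ minimize $\langle u,\cdot\rangle$ on the weakly compact set $\bigcap_{x\in F}\bar B(x,1)$. The points of $F$ satisfy all the constraints strictly. By the Kuhn–Tucker theorem, $u$ is a non-negative combination of those vectors $x-c$, $x\in F$, that have norm $1$. Lemma 5.2, applied to $\Omega-c$, gives $\langle u,c\rangle+1-\sigma\le h(u)$.

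By weak compactness, there is one center $c_u$ that satisfies this inequality and serves for all $F$. The remaining inequality follows from $\Omega_u\subseteq\bar B(c_u,1)$. ∎

*Proof of Theorem 2.1.* Put $r'=r+\varepsilon^2/(16r)$. Then $r\le r'\le5r/4$ and $\delta_{r'}(\varepsilon)=\varepsilon^2/(8r)$. We rescale so that $r'=1$. For the first assertion it suffices to find a closed $(1+C'\varepsilon^2)$-convex set between $\Omega$ and $\Omega+\bar B(0,C'\varepsilon^2)$, with an absolute constant $C'$.

If $32\sigma>\kappa$, then $\varepsilon$ is bounded below by an absolute constant. By Lemma 3.3, the diameter of $\Omega$ is bounded above by an absolute constant, and a ball centered at a point of $\Omega$ will do.

So assume that $\zeta:=32\sigma/\kappa\le1$. Then (H) holds. Put $R=1+\zeta$. For each unit vector $u$ with $h(u)<\infty$, take $c_u$ from Lemma 5.3 and define
$$
B_u=\bar B(c_u-\zeta u,R),\qquad H_u=\{x\in X\mid\langle u,x\rangle\le h(u)-\kappa/2\}.
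$$
Let
$$
K_0=\bigcap_u\,(B_u\cup H_u).
$$
Since $B_u\supseteq\bar B(c_u,1)$, the closed set $K_0$ contains $\Omega$. Every $x\in K_0$ satisfies $\langle u,x\rangle\le h(u)+\sigma$ for all $u$. Hence $K_0\subseteq\Omega+\bar B(0,\sigma)$.

Let $x\in K_0$ and $V=\bar B(x,\sigma)$. We show that $K_0\cap V$ is $R$-convex. For each $u$, put $d=h(u)-\langle u,x\rangle$ and distinguish three cases.

- If $d<\kappa/4$, then $V\cap H_u=\emptyset$.
- If $d>3\kappa/4$, then $V\subseteq H_u$.
- If $\kappa/4\le d\le3\kappa/4$, choose $y\in\Omega$ with $\|x-y\|\le\sigma$. Then $y\in\Omega_u$ and $\langle u,y-c_u\rangle\le1-\kappa/8$, so
$$
\|y-c_u+\zeta u\|^2\le1+2\zeta(1-\kappa/8)+\zeta^2=R^2-8\sigma\le(R-2\sigma)^2 .
$$
Hence $V\subseteq B_u$.

Thus $K_0\cap V$ is the intersection of $V$ with the balls $B_u$ of the first case, and it is $R$-convex.

Let $K$ be the connected component of $K_0$ that contains $\Omega$. It is closed, and by the above it contains $L_R(x,x')$ whenever $x,x'\in K$ and $\|x-x'\|\le\sigma$. By Theorem 2.2(2), $K$ is $R$-convex. Since $\sigma$ and $\zeta$ are absolute multiples of $\varepsilon^2$, the first assertion follows.

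For the second assertion, note that $\Omega$, and hence $K$, lies in a half-space. So $K\ne X$, and $\operatorname{diam}K\le2(r+\eta)$. The homothety of ratio $r/(r+\eta)$ about a point of $K$ maps $K$ onto an $r$-convex set and moves each of its points by at most $2\eta$. It remains to replace $C$ by $3C$. ∎

*Proof of Corollary 2.3.* Let $\Omega_1$ be the closed convex hull of $\Omega$. By Theorem 2.2(1) and Lemma 3.2, the means of finite families in $\Omega$ with mutual distances at most $\varepsilon$ are dense in $\Omega_1$. Together with (3), this proves part 1.

In part 2, Theorem 2.2(2) gives $\operatorname{diam}\Omega\le2r$, so $\Omega_1\ne X$. Let $x$ and $y$ be the means of two such families $(x_i)$ and $(y_j)$, with $\|x-y\|\ge3\varepsilon$. Then $\|x_i-y_j\|\ge\varepsilon$ for all $i,j$. By Theorem 2.2(2) and (2), $\Omega$ contains the ball of radius $\|x_i-y_j\|^2/(8r)$ about $(x_i+y_j)/2$. Averaging over $i$ and $j$ and using the convexity of $\|\cdot\|^2$, we obtain
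$$
\bar B\big((x+y)/2,\ \|x-y\|^2/(8r)\big)\subseteq\Omega_1 .
$$
By density, $\delta_{\Omega_1}(4\varepsilon)\ge(4\varepsilon)^2/(8r)$. Now apply Theorem 2.1 to $\Omega_1$ and $4\varepsilon$, and use part 1. ∎

It remains to show that the order of the error in Theorem 2.1 is optimal. Let $\varepsilon\le r$ and $\delta=\varepsilon^2/(8r)$. For a unit vector $e$, put
$$
\Omega=\{x\in\bar B(0,r/2)\mid\langle e,x\rangle\le r/2-\delta\}.
$$
Midpoints of chords of length $\varepsilon$ have norm at most $r/2-2\delta$, so $\delta_\Omega(\varepsilon)\ge\delta$. The flat face of $\Omega$ has radius $\rho=\sqrt{r\delta-\delta^2}$.

Suppose that a $2r$-convex set $K$ has Hausdorff distance less than $\eta=\varepsilon^2/(100r)$ from $\Omega$. Choose two points of $K$ within $\eta$ of opposite points of the rim of the face. By (2), $K$ contains the ball of radius $(\rho-\eta)^2/(4r)$ about their midpoint. Comparing heights in the direction $e$ gives
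$$
(\rho-\eta)^2/(4r)\le2\eta=0.16\,\delta .
$$
But $\delta\le r/8$ implies that the left side exceeds $0.2\,\delta$. Hence every $2r$-convex set has Hausdorff distance at least $\varepsilon^2/(100r)$ from $\Omega$.
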